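\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,hmargin=20mm,vmargin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\f}{\boldsymbol f}
\newcommand{\Y}{\mathbf Y}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Hel}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
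\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{Diag}

\title{Minimax estimation of a mean shape modulo similarities\\ when the noise covariance is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a mean shape from $J$ configurations of $k$ landmarks, each perturbed by Gaussian noise and then moved by an arbitrary unknown similarity. The covariance of the noise is positive definite, unknown and unstructured, and $\sigma$ denotes the noise-to-signal ratio. In the plane, for each $k\ge10$, we determine the minimax risk up to constants for all $J$ and $\sigma$. At a fixed noise level it is of order $J^{-1/6}$. At high noise, a number of observations of order $\sigma^{16}$ is necessary and sufficient to reach a fixed small accuracy. At low noise, the Procrustes mean has the optimal order of risk as long as $J\le\sigma^{-6}$, although it is inconsistent. In dimension $m\ge2$, for $k\ge4m^2+2$ and shapes taken up to reflection, the mean shape is identifiable for every such covariance, and the worst-case sample complexity is of order $\sigma^{8m}$. Finally, a smooth closed mean curve sampled at $k\to\infty$ points can be estimated uniformly consistently, in the same sense, if and only if the bound on the largest noise eigenvalue is $o(kJ^{1/(4m)})$.
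\end{abstract}

\section{Introduction}

Landmarks measured on a specimen, or points sampled along a contour, rarely have independent and isotropic errors. Procrustes means are known to miss the shape of the mean pattern when isotropy fails. Bigot and Charlier \cite{BC} showed that smoothing repairs this for densely sampled planar curves, provided that the noise level grows slowly enough with the number of points and that the rotations are small. Their work leads to the question of how much correlated noise can be tolerated by \emph{any} procedure, and how the answer depends on the number of curves. We answer this question for Gaussian noise.

\subsection{The perturbation model}

\paragraph{Deformable model.} A configuration is a list of $k$ points of $\R^m$, stored as the rows of a $k\times m$ matrix. Following Goodall \cite{Goodall}, we observe
\begin{equation}\label{eq:model}
\Y_j=e^{a_j}(\f+\bzeta_j)R_j+\one_k\otimes b_j,\qquad j=1,\ldots,J,
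\end{equation}
where $\f$ is the mean pattern and the $\bzeta_j$ are independent copies of a perturbation $\bzeta$. The deformation parameters $(a_j,R_j,b_j)\in\R\times\mathbf{SO}(m)\times\R^m$ are unknown, deterministic and unrestricted. Our upper bounds therefore also cover random deformations independent of the noise. Let $H$ be a real $(k-1)\times k$ matrix whose rows form an orthonormal basis of $\one_k^\perp$. All norms of vectors and matrices are Euclidean.

\begin{hyp}\label{ass:f}
The centered size of the mean pattern is $\|H\f\|=1$.
\end{hyp}
\begin{hyp}\label{ass:noise}
The perturbation $\bzeta$ is a centered Gaussian vector of $\R^{km}$. Its covariance $\bSigma$ is positive definite, and its largest eigenvalue is at most $\sigma^2$.
\end{hyp}
Assumption \ref{ass:f} only fixes the unit of length. We impose no structure on $\bSigma$ and no bound on its condition number.

\paragraph{Distance between shapes.} Two settings are treated together.
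\begin{itemize}
\item[(P)] \emph{Planar shapes.} Here $m=2$, $\K=\C$, configurations are regarded as vectors of $\C^k$, and $k_0=10$.
\item[(R)] \emph{Reflection shapes.} Here $m\ge2$, $\K=\R$, configurations are real matrices, and $k_0=4m^2+2$.
\end{itemize}
For $x\neq0$ let $G(x)=xx^*/\|x\|^2$, where $x^*$ is the conjugate transpose, and put
\[
\rho(\f,\f')=\|G(H\f)-G(H\f')\|\le\sqrt2 .
\]
In (P), $\rho/\sqrt2$ is the full Procrustes distance on Kendall's shape space. In (R), $\rho$ vanishes exactly when the configurations differ by a similarity, possibly with a reflection. The minimax risk is
\[
\Risk(J,\sigma)=\inf_{\hat\f}\ \sup\ \E\,\rho(\hat\f,\f),
\]
where the supremum is over all $(\f,\bSigma)$ satisfying Assumptions \ref{ass:f} and \ref{ass:noise} and all deformation parameters.

\subsection{Estimation of the shape of the mean pattern}

\paragraph{Procrustes means and their alternatives.} In the plane, Procrustes means are consistent under isotropic errors and may be inconsistent otherwise \cite{Lele,KM,Le}. The bias is studied further in \cite{Huck,MHP}. Lele \cite{Lele} proposed consistent moment estimators for a model without scalings and with a Kronecker-structured covariance; see \cite{DGCL} for elliptical laws. For a general covariance, the planar shape density was derived by Dryden and Mardia \cite{DM}, and it can be fitted by an EM algorithm \cite{Welling}. These works do not give minimax rates.

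\paragraph{Curves.} In \cite{BC}, $\f$ is sampled from a planar curve of Sobolev regularity $s>3/2$, and consistency is proved when the largest eigenvalue of $\bSigma$ is $o(k^{2s/(2s+1)})$. Minimax rates under such a double asymptotic are obtained in \cite{BG} for a different deformable model.

\paragraph{High noise.} The closest results on sample complexity concern a known isotropic covariance and no scalings. The order is then $\sigma^4$ for point clouds under orthogonal transformations \cite{PSB}, and $\sigma^6$ for generic signals under cyclic shifts \cite{Perry}. In \eqref{eq:model} the covariance is unknown and rotates with the signal. It can therefore imitate the signal, and the exponent becomes much larger.

\subsection{Main contribution}

Our first theorem solves the planar problem, up to constants, at all sample sizes and noise levels.

\begin{theorem}\label{th:plane}
Consider setting (P) with $k\ge10$. Up to positive factors depending only on $k$, the risk $\Risk(J,\sigma)$ is equal to
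\[
\text{for }\sigma\le1:\ \begin{cases}\sigma J^{-1/2},&J\le\sigma^{-2},\\ \sigma^2,&\sigma^{-2}\le J\le\sigma^{-6},\\ \sigma J^{-1/6},&J\ge\sigma^{-6},\end{cases}
\qquad
\text{for }\sigma\ge1:\ \begin{cases}1,&J\le\sigma^{16},\\ \sigma^8J^{-1/2},&\sigma^{16}\le J\le\sigma^{18},\\ \sigma^2J^{-1/6},&J\ge\sigma^{18}.\end{cases}
\]
When $\sigma\le1$ and $J\le\sigma^{-6}$, this order is attained by the full Procrustes mean.
\end{theorem}

Uniformly consistent estimation is thus possible at every noise level, but not at the parametric rate. The plateau at $\sigma^2$ shows that the Procrustes bias cannot be uniformly improved in order until $J$ reaches $\sigma^{-6}$. The next theorem explains the exponent $16$.

\begin{theorem}\label{th:dim}
Consider setting (P) or (R) with $k\ge k_0$. There are constants $c(m),C(k,m)>0$ such that, for all $J\ge1$ and $\sigma>0$,
\[
c(m)\min\Big\{1,\frac{\sigma+\sigma^{4m}}{\sqrt J}\Big\}\le\Risk(J,\sigma)\le C(k,m)\,\frac{1+\sigma^2}{J^{1/(4m)}} .
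\]
In particular, for each fixed accuracy below $c(m)$, the number of observations required is of order $\sigma^{8m}$ as $\sigma\to\infty$.
\end{theorem}

In dimension three this gives $\sigma^{24}$. We now return to curves. For $s>1/2$ and $L\ge2^s$, let $\mathcal F$ be the set of continuous closed curves $f:[0,1]\to\R^m$ whose Fourier coefficients satisfy
\[
\sum_{\ell\in\mathbb Z}(1+\ell^2)^s\|c_\ell(f)\|^2\le L,\qquad\sum_{\ell\ne0}\|c_\ell(f)\|^2\ge1 .
\]
The second condition keeps $f$ away from constant curves and replaces Assumption \ref{ass:f}.

\begin{theorem}\label{th:curve}
Consider setting (P) or (R), and let $J_k\ge1$ and $\gamma_k>0$ be arbitrary sequences. In model \eqref{eq:model}, let $J=J_k$ and $\f=(f(\ell/k))_{\ell=1}^k$ with $f\in\mathcal F$. Let $\bzeta$ be centered Gaussian with a positive definite covariance whose largest eigenvalue is at most $\gamma_k$. The minimax risk for the loss $\rho$, over all such curves, covariances and deformations, tends to $0$ as $k\to\infty$ if and only if
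\[
\gamma_k=o\big(k\,J_k^{1/(4m)}\big).
\]
\end{theorem}

For planar curves the threshold is $kJ^{1/8}$, whatever the regularity $s$. It covers the highly correlated noise simulated in \cite{BC}, for which $\gamma_k$ is of order $k$, as soon as $J\to\infty$.

\begin{remark}[Scope]
The lower bounds use unrestricted rotations. With small i.i.d.\ deformations as in \cite{BC}, the expectation of $H\Y_j$ is already a nonzero complex multiple of $H\f$, so that problem is easier. In (R) we do not estimate handedness, we do not determine the exact dependence on $J$, and the lower bound is proved at collinear patterns. It need not hold for patterns bounded away from collinearity. We do not know whether $k_0$ can be reduced, and we make no claim of computational efficiency.
\end{remark}

\subsection{Organization of the paper}

Section \ref{sec:inv} introduces the invariants that we use. Section \ref{sec:ident} gives identifiability in a quantitative form, and Section \ref{sec:proc} defines the estimator. The risk bounds and the main theorems are derived in Section \ref{sec:cons}. The remaining proofs are in Appendix \ref{app:proofs}, and three technical lemmas are in Appendix \ref{app:tech}.

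\section{Invariants of the similarity group}\label{sec:inv}

\subsection{Ratios of quadratic forms}

Put $n=k-1$ and $X_j=H(\f+\bzeta_j)$, so that $H\Y_j=e^{a_j}X_jR_j$. The $X_j$ are independent copies of a Gaussian vector $X$ in $\C^n$ or $\R^{n\times m}$, with mean $\mu=H\f$ and covariance at most $\sigma^2I$. We also write $\rho(\mu,\mu')=\|G(\mu)-G(\mu')\|$. A Gaussian vector is called \emph{regular} if its mean is nonzero and its real covariance matrix is positive definite.

For $w\in\K^n\setminus\{0\}$, let $w\cdot x=\sum_\ell w_\ell x_\ell$, which is a point of $\R^m$, and let $Q_w(x)=\|w\cdot x\|^2$. The functions
\begin{equation}\label{eq:F}
F(x)=\Big(\frac{Q_{w_0}(x)}{Q_{w_2}(x)}\Big)^{is}\Big(\frac{Q_{w_1}(x)}{Q_{w_2}(x)}\Big)^{it},\qquad w_0,w_1,w_2\ne0,\quad s,t\in[-1,1],
\end{equation}
satisfy $F(H\Y_j)=F(X_j)$. We set $F=0$ where one of the three forms vanishes. For two probability measures define
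\[
\Delta(P,P')=\sup_F\Big|\int F\,dP-\int F\,dP'\Big|,
\]
where the parameters in \eqref{eq:F} have rational real coordinates. For regular Gaussian laws, dominated convergence shows that the supremum is unchanged if all parameters are allowed.

\subsection{Gaussian quadratic forms}

We call \emph{$m$-form} a variable $Q=\sum_{i=1}^m(v_i+\sqrt{\lambda_i}N_i)^2$, with $\lambda_i>0$ and $N_i$ independent standard normal. Its \emph{noncentrality} is $\|v\|^2$. For regular $X$, the variable $Q_w(X)$ is an $m$-form with noncentrality $Q_w(\mu)$. The cumulants of an $m$-form are
\begin{equation}\label{eq:cum}
\kappa_p(Q)=2^{p-1}(p-1)!\sum_{i=1}^m\big(\lambda_i^p+p\,v_i^2\lambda_i^{p-1}\big).
\end{equation}
If $\E Q=1$, then
\begin{equation}\label{eq:small}
\P(Q\le r^2)\le C(m)\,r\quad\text{for all }r>0,\qquad\text{and hence}\qquad\E|\log Q|\le C(m).
\end{equation}
Indeed, one of the $m$ Gaussian coordinates has second moment at least $1/m$. A real Gaussian variable with second moment $1$ has a density bounded by an absolute constant on $[-1/4,1/4]$.

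\section{Identifiability}\label{sec:ident}

From now on, $c$ and $C$ are positive constants that may change from line to line. They depend only on $k$ and $m$ unless stated otherwise, and so do the constants in $O(\cdot)$.

\subsection{Removing the scalings}

With enough landmarks, the law of the shape carries the moments of the unscaled configuration, up to one global factor and with Lipschitz stability.

\begin{proposition}\label{prop:scale}
Let $n\ge k_0-1$. There is $\eps_0>0$ with the following property. If $X,X'$ are regular Gaussian vectors whose laws satisfy $\Delta(P,P')\le\eps\le\eps_0$, then there is $\tau>0$ such that
\[
\big|\kappa_p(Q_w(X))-\kappa_p(Q_w(\tau X'))\big|\le C\eps\,\big(\E Q_w(X)\big)^p\qquad\text{for all }w\ne0,\ 1\le p\le2m .
\]
\end{proposition}

The proof selects linear combinations of landmarks that are independent under \emph{both} laws, and applies to them a quantitative form of Kotlarski's argument \cite{Kot}. These combinations are needed only to compare the two laws. The estimator does not have to find them.

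\subsection{Separating the mean from the covariance}

\begin{lemma}\label{lem:holder}
Let $Q,Q'$ be $m$-forms with expectations at most $M$, whose first $2m$ cumulants differ by at most $\eps\le1$. Then their noncentralities differ by at most $C(m,M)\,\eps^{1/(2m)}$.
\end{lemma}

The method of proof, testing against a polynomial with prescribed signs, is classical for Chebyshev systems \cite{KS} and was used for Gaussian mixtures in \cite{WY}. Lemma \ref{lem:match} below shows that $2m-1$ cumulants do not suffice. Since $\kappa_{2m}(Q_w)$ has degree $4m$ in the data, this accounts for the exponent $8m$.

\begin{theorem}\label{th:stab}
Let $n\ge k_0-1$, and let $X,X'$ be regular Gaussian vectors with laws $P,P'$ and means $\mu,\mu'$. Suppose that $\|\mu\|=1$ and that the covariance of $X$ is at most $\sigma^2I$. Put $\eps=\Delta(P,P')$. Then
\begin{equation}\label{eq:stab1}
\rho(\mu,\mu')\le C(1+\sigma^2)\,\eps^{1/(2m)} .
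\end{equation}
In setting (P) we also have
\begin{equation}\label{eq:stab2}
\rho(\mu,\mu')\le C\big((\sigma+\sigma^2)\,\eps^{1/3}+(1+\sigma^8)\,\eps\big).
\end{equation}
\end{theorem}

Taking $\eps=0$ shows that, for $k\ge k_0$, the law of the observed shape determines $G(\mu)$ for every regular Gaussian model. No genericity condition is involved.

\section{The estimating procedure}\label{sec:proc}

Let $P_J$ be the empirical measure of $H\Y_1,\ldots,H\Y_J$. Fix a sequence $(P^{(i)})$ of regular Gaussian laws whose parameters are dense among those of all regular Gaussian laws. Let $\hat P$ be the first term such that
\[
\Delta(P_J,\hat P)\le\inf_i\Delta(P_J,P^{(i)})+J^{-1/2}.
\]
If $\hat\mu$ is its mean, we set $\hat\f=H^{\top}\hat\mu$. This minimum distance estimator uses neither $\sigma$ nor any estimate of the deformations.

\begin{proposition}\label{prop:emp}
If $X$ is regular with law $P$, then $\E\,\Delta(\hat P,P)\le CJ^{-1/2}$, where $C$ does not depend on $P$.
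\end{proposition}

In setting (P) we also use the full Procrustes mean $\hat\f_F$. Its reduced version $H\hat\f_F$ is a leading eigenvector of $J^{-1}\sum_jG(H\Y_j)$; see \cite{Kent} or \cite[Section 2]{Huck}.

\section{Consistency results}\label{sec:cons}

\subsection{Upper and lower bounds}

\begin{proposition}\label{prop:up}
Let $k\ge k_0$, and let Assumptions \ref{ass:f} and \ref{ass:noise} hold. Then $\E\rho(\hat\f,\f)\le C(1+\sigma^2)J^{-1/(4m)}$. In setting (P),
\[
\E\rho(\hat\f,\f)\le C\big((\sigma+\sigma^2)J^{-1/6}+(1+\sigma^8)J^{-1/2}\big),\qquad\E\rho(\hat\f_F,\f)\le C\big(\sigma^2+\sigma J^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
The bounds for $\hat\f$ follow from Theorem \ref{th:stab}, Proposition \ref{prop:emp} and Jensen's inequality. The map $G$ is bounded, and smooth near $\mu$. Hence, for all $\xi\neq-\mu$,
\[
\|G(\mu+\xi)-G(\mu)\|\le C\|\xi\|,\qquad\|G(\mu+\xi)-G(\mu)-dG_\mu(\xi)\|\le C\|\xi\|^2 .
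\]
The average $J^{-1}\sum_jG(X_j)$, as an estimator of $G(\mu)$, thus has bias $O(\sigma^2)$ and standard deviation $O(\sigma J^{-1/2})$. Finally, $G(H\hat\f_F)$ is a rank-one orthogonal projector nearest to this average, so its error is at most twice as large.
\end{proof}

\begin{proposition}\label{prop:low}
Let $k\ge3$.
\begin{itemize}
\item[(i)] In both settings, $\Risk(J,\sigma)\ge c(m)\min\{1,(\sigma+\sigma^{4m})J^{-1/2}\}$. For any orthonormal $e_1,e_2\in\R^n$, this bound remains true when the reduced mean $\mu$ is restricted to the form $(\cos h\,e_1+\sin h\,e_2)\otimes u$, with $h\in\R$ and $u$ a unit vector of $\R^m$.
\item[(ii)] In setting (P), $\Risk(J,\sigma)\ge c\min\{1,\ \sigma^2,\ (\sigma+\sigma^2)J^{-1/6}\}$.
\end{itemize}
\end{proposition}

Theorem \ref{th:dim} is contained in these two propositions. For Theorem \ref{th:plane}, the lower bounds (i) and (ii) together give the six stated orders. For the upper bounds, use $\hat\f_F$ if $\sigma\le1$ and $J\le\sigma^{-6}$, and use $\hat\f$ otherwise. Note that $J^{-1/2}\le\sigma J^{-1/6}$ when $\sigma\le1$ and $J\ge\sigma^{-6}$.

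\subsection{Consistent estimation of a mean curve}

\begin{proof}[Proof of Theorem \ref{th:curve}]
Put $\sigma_k^2=\gamma_k/k$ and $t_k=\sigma_k^2J_k^{-1/(4m)}$.

\emph{Necessity.} For a unit vector $u$, the curves $t\mapsto\sqrt2\,(\cos h\cos2\pi t+\sin h\sin2\pi t)\,u$ belong to $\mathcal F$. For $k\ge3$, their samples divided by $\sqrt k$ are centered, and their images under $H$ have the form described in Proposition \ref{prop:low}(i). The minimax risk is therefore at least $c(m)\min\{1,t_k^{2m}\}$.

\emph{Sufficiency.} We use a Fourier projection, as in \cite{BC}. Fix an integer $\lambda$ with $2\lambda\ge k_0-1$, and let $k>2\lambda$. Let $U$ be a real $k\times2\lambda$ matrix whose orthonormal columns span the sampled trigonometric polynomials of degree at most $\lambda$ with zero mean. By the Cauchy--Schwarz inequality,
\[
\beta_\lambda:=\sup_{f\in\mathcal F}\sum_{|\ell|>\lambda}\|c_\ell(f)\|\longrightarrow0\qquad(\lambda\to\infty).
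\]
Let $\f_0$ be the centered version of $\f$, and let $\mu=U^\top\f/\sqrt k$. Comparison with the truncated Fourier series gives $\|\f_0/\sqrt k-U\mu\|\le\beta_\lambda$ and $\|\mu\|\ge1-2\beta_\lambda$. Take $\lambda$ so large that $\beta_\lambda\le1/4$. Then $\rho(U\mu,\f)\le C\beta_\lambda$ with an absolute constant.

The projected data $U^\top\Y_j/\sqrt k$ follow the reduced model in dimension $n=2\lambda$, with mean $\mu$ and noise-to-signal ratio at most $2\sigma_k$. The estimator of Section \ref{sec:proc} estimates the shape of $\mu$ with risk at most $C(\lambda,m)(1+\sigma_k^2)J_k^{-1/(4m)}$. The first projected observation alone has risk at most $C(\lambda,m)\sigma_k$. If $\sigma_k\ge1$, the first bound is $O(t_k)$. If $\sigma_k\le1$, the smaller of the two is $O(t_k^{1/3})$, because $\min\{x,y\}\le x^{2/3}y^{1/3}$. Map the corresponding estimator back by $U$. If $t_k\to0$, the upper limit of the minimax risk is at most $C\beta_\lambda$, and we let $\lambda\to\infty$.
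\end{proof}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:scale}}

Write $Q_w=Q_w(X)$ and $Q'_w=Q_w(X')$. By \eqref{eq:small}, there is $s_0=s_0(m)\in(0,1]$ such that
\[
\psi_w(s):=\E(Q_w/\E Q_w)^{is}\quad\text{satisfies}\quad|\psi_w(s)-1|\le1/2\quad\text{for }|s|\le s_0 .
\]
The same holds for the analogous function $\psi'_w$. On $[-s_0,s_0]$ define
\begin{equation}\label{eq:g}
g_w(s)=is\log\frac{\E Q_w}{\E Q'_w}+\Log\psi_w(s)-\Log\psi'_w(s).
\end{equation}
This is a continuous logarithm of $\E Q_w^{is}/\E (Q'_w)^{is}$, with $g_w(0)=0$ and $g_w(-s)=\overline{g_w(s)}$.

\paragraph{Independent combinations.} Write $w\perp w'$ if $w\cdot X$ and $w'\cdot X$ are uncorrelated, and the same holds for $X'$. For fixed $w$, this imposes at most $2m^2$ homogeneous real linear conditions on $w'$. The real dimension of $\K^n$ exceeds $4m^2$. So any two vectors admit a nonzero vector that is $\perp$ to both.

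Let $w_0,w_1,w_2$ be nonzero and pairwise $\perp$. The three forms are then mutually independent under each law, and $\E F$ in \eqref{eq:F} factorizes. For $|s|,|t|,|s+t|\le s_0$ its modulus is at least $1/8$, so
\[
\big|\exp\{g_{w_0}(s)+g_{w_1}(t)+g_{w_2}(-s-t)\}-1\big|\le8\eps .
\]
The exponent is continuous on this convex domain and vanishes at the origin. For $\eps\le1/16$ we deduce
\begin{equation}\label{eq:pex}
g_{w_0}(s)+g_{w_1}(t)+g_{w_2}(-s-t)=O(\eps).
\end{equation}
Setting $t=0$, then $s=0$, and substituting back into \eqref{eq:pex} gives
\begin{equation}\label{eq:cauchy}
g_{w_1}=g_{w_0}+O(\eps),\qquad g_{w_0}(s)+g_{w_0}(t)-g_{w_0}(s+t)=O(\eps).
\end{equation}
Every pair $w_0\perp w_1$ can be completed to such a triple. Every two vectors have a common $\perp$ partner. Consequently all the functions $g_w$ are within $O(\eps)$ of one of them, say $g$, which satisfies the second relation in \eqref{eq:cauchy}.

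\paragraph{A common scale.} Taking $t=-s$ gives $\re g=O(\eps)$. Let $a=\im g(s_0)/s_0$ and $\tilde g(s)=\im g(s)-as$. Then $\tilde g$ is odd, is additive up to $O(\eps)$, and vanishes at $s_0$. Let $M$ be the maximum of $|\tilde g|$. For $0\le s\le s_0/2$, comparison with $\tilde g(2s)$ gives $|\tilde g(s)|\le M/2+O(\eps)$. For $s_0/2\le s\le s_0$ we have $\tilde g(s)=-\tilde g(s_0-s)+O(\eps)$, and the same bound follows. Thus $M=O(\eps)$.

Replace $X'$ by $\tau X'$, where $\log\tau^2=a$. Now $g_w=O(\eps)$ on $[-s_0,s_0]$, for every $w$. Hence $|\E Q_w^{is}-\E(Q'_w)^{is}|\le C\eps$ on this interval. Moreover, \eqref{eq:g} at $s=s_0$ gives $\E Q'_w\le C\,\E Q_w$. Divide both forms by $\E Q_w$ and apply Lemma \ref{lem:mellin}.\qed

\subsection{Proof of Lemma \ref{lem:holder}}

Order the variances as $\lambda_1\le\cdots\le\lambda_m$ and $\lambda'_1\le\cdots\le\lambda'_m$. All of them lie in $[0,M]$. For a polynomial $T$ put
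\[
\mathcal L(T)=\sum_{i=1}^m\Big(\int_{\lambda'_i}^{\lambda_i}T(x)\,dx+v_i^2\,T(\lambda_i)-(v'_i)^2\,T(\lambda'_i)\Big).
\]
By \eqref{eq:cum}, $|\mathcal L(x^{p-1})|\le\eps$ for $1\le p\le2m$.

Let $[a_i,b_i]$ be the interval with endpoints $\lambda_i$ and $\lambda'_i$. Let $\omega_i=1$ if $\lambda_i\ge\lambda'_i$, and $\omega_i=-1$ otherwise. The sequences $(a_i)$ and $(b_i)$ are nondecreasing, and $\omega_i\ne\omega_{i-1}$ implies $b_{i-1}\le a_i$. Define
\[
T(x)=\omega_1(x-a_1)\prod_{i\ge2:\ \omega_i=\omega_{i-1}}(x-a_i)^2\prod_{i\ge2:\ \omega_i\ne\omega_{i-1}}(a_i-x).
\]
This polynomial has degree $r\le2m-1$, leading coefficient $\pm1$ and bounded coefficients. It vanishes at every $a_i$. On $[a_i,b_i]$, the factors of the last product are nonpositive for indices at most $i$, and nonnegative for larger indices. Hence $\omega_iT\ge0$ on $[a_i,b_i]$.

In the $i$-th summand of $\mathcal L(T)$, the point evaluation at $a_i$ therefore vanishes, and the one at $b_i$ contributes a nonnegative amount. It follows that
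\[
C\eps\ge\mathcal L(T)\ge\sum_i\int_{a_i}^{b_i}|T|\ge c\sum_i(b_i-a_i)^{r+1}\ge c'\sum_i|\lambda_i-\lambda'_i|^{2m}.
\]
The third inequality follows by rescaling $[a_i,b_i]$ to $[0,1]$ and using the equivalence of norms on polynomials of degree $r$. We conclude with the identity $\|v\|^2=\kappa_1(Q)-\sum_i\lambda_i$.\qed

\subsection{Proof of Theorem \ref{th:stab}}

Both bounds are trivial unless $\eps$ is smaller than a constant, which we assume. Rescale $X'$ as in Proposition \ref{prop:scale}; this does not change $G(\mu')$.

\paragraph{The general bound.} Lemma \ref{lem:holder} gives
\begin{equation}\label{eq:nc}
|Q_w(\mu)-Q_w(\mu')|\le C\eps^{1/(2m)}\,\E Q_w(X).
\end{equation}
Since $\E Q_w(X)\le(1+m\sigma^2)\|w\|^2$, we get $\|\mu\mu^*-\mu'\mu'^*\|\le C(1+\sigma^2)\eps^{1/(2m)}$. Also
\[
\|\mu'\mu'^*-G(\mu')\|\le\big|\|\mu'\|^2-1\big|=|\tr(\mu'\mu'^*-\mu\mu^*)| .
\]
This proves \eqref{eq:stab1}.

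\paragraph{Reduction to two complex coordinates.} Consider setting (P). We may assume $\eps\le c_1(1+2\sigma^2)^{-4}$ for a small constant $c_1$, since \eqref{eq:stab2} is trivial otherwise. Let $w_1=\bar\mu$, and let $w_2$ be a unit vector with $w_2\cdot\mu=0$. For $\ell=1,2$, let $Z_\ell$ and $Z'_\ell$ be $w_\ell\cdot X$ and $w_\ell\cdot X'$, both divided by $(\E Q_{w_\ell}(X))^{1/2}$. Then
\[
\E Z_2=0,\qquad\delta:=\E Z_1\in[(1+2\sigma^2)^{-1/2},1],\qquad\eps\le c_1\delta^8 .
\]
By \eqref{eq:nc}, for $c_1$ small enough,
\[
r:=|\E Z'_1|/\delta\in[1/2,2],\qquad h:=|\E Z'_2/\E Z'_1|\le1 .
\]
We shall prove
\begin{equation}\label{eq:h}
h\le C\big(\eps^{1/3}\delta^{-2}+\eps\,\delta^{-8}\big).
\end{equation}
This suffices. Indeed $|w_2\cdot\mu'|/|w_1\cdot\mu'|\le\sqrt2\,\sigma\delta h$, and the supremum of the left-hand side over $w_2$ is the tangent of the angle between the complex lines of $\mu$ and $\mu'$.

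Assume $h>0$. For $z\in\C$ put $W(z)=(Z_1+zZ_2)/\delta$, and define $W'(z)$ in the same way. After multiplying $X'$ and $w_2$ by complex numbers of modulus one,
\[
\E W(z)=1,\qquad u'(z):=\E W'(z)=r(1+hz).
\]
Write $\E W(z)^2=A(z)=A_0+A_1z+A_2z^2$, and similarly $\E W'(z)^2=A'(z)$. Primes never denote derivatives in this proof. The coefficients of $A$ and $A'$ are $O(\delta^{-2})$.

Let $K_p$ and $K'_p$, for $p=2,3,4$, be the invariants of Lemma \ref{lem:inv} for $W(z)$ and $W'(z)$. They are polynomials in $(z,\bar z)$ of bounded degree. Denote the coefficient of $z^i\bar z^j$ by the superscript $ij$. On $|z|\le1$ we have $\E|Z_1+zZ_2|^2\le4$. Proposition \ref{prop:scale} and homogeneity therefore give
\[
K_p^{ij}-K_p'^{\,ij}=O(\eps\,\delta^{-2p}).
\]
Set $\eta=\eps\delta^{-6}h^{-3}+\eps\delta^{-8}h^{-1}$. The errors for $p=2,3,4$ are then, respectively,
\[
O(\delta^2\eta h^3),\qquad O(\eta h^3),\qquad O(\eta h).
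\]
To prove \eqref{eq:h}, it is enough to show that $\eta$ is bounded below by a positive constant. Suppose that it is small.

\paragraph{The invariant of degree six.} We have $K_3=8/3-A-\bar A$. Thus $K_3^{10}=-A_1$, $K_3^{20}=-A_2$ and $K_3^{11}=K_3^{21}=0$. On the other hand,
\[
K'_3=2\re\big\{(1+h\bar z)^3B(z)\big\},\qquad B(z)=\sum_{i=0}^3B_iz^i=r^4(1+hz)\big(\tfrac43u'(z)^2-A'(z)\big).
\]
Hence $K_3'^{\,ij}=\binom3jh^jB_i+\binom3ih^i\bar B_j$, from which
\[
3h\big(K_3'^{\,20}-hK_3'^{\,10}\big)=K_3'^{\,21}-hK_3'^{\,11}=3h(B_2-hB_1)=-3hr^4(A'_2-h^2A'_0).
\]
The second member is $O(\eta h^3)$. Therefore
\begin{equation}\label{eq:six}
A_2-hA_1=O(\eta h^2),\qquad A'_2-h^2A'_0=O(\eta h^2).
\end{equation}

\paragraph{The invariant of degree four.} Let $q=(1,0,0)$ and $q'=r^2(1,2h,h^2)$ be the coefficients of the squared means. Comparison of $K_2$ and $K_2'$ gives
\begin{equation}\label{eq:K2}
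A_i\bar A_j-A'_i\bar A'_j=2(q_iq_j-q'_iq'_j)+O(\delta^2\eta h^3),\qquad0\le i,j\le2 .
\end{equation}
Taking the determinant of the block $0\le i,j\le1$ yields
\[
|A_0A'_1-A_1A'_0|^2=16r^4h^2+O(\eta h^3)\ge ch^2 .
\]
The linear form $x\mapsto x_2-hx_1/2$ vanishes at $q$ and at $q'$. Applying it to \eqref{eq:K2} in the index $i$, we obtain
\[
(A_2-\tfrac h2A_1)\bar A_j-(A'_2-\tfrac h2A'_1)\bar A'_j=O(\delta^2\eta h^3),\qquad j=0,1 .
\]
By Cramer's rule and the bound $O(\delta^{-2})$ on the coefficients, both parentheses are $O(\eta h^2)$. Together with \eqref{eq:six}, this shows that, coefficientwise,
\begin{equation}\label{eq:rankone}
A(z)=\alpha+O(\eta h),\qquad A'(z)=\alpha'u'(z)^2+O(\eta h),\qquad\text{where }\alpha=A_0,\ \alpha'=A'_0/r^2 .
\end{equation}

\paragraph{Conclusion.} The entries $(0,0)$ and $(1,0)$ of \eqref{eq:K2} now give
\[
|\alpha|^2-2=r^4(|\alpha'|^2-2)+O(\eta),\qquad|\alpha'|^2-2=O\big(\eta(1+|\alpha|+|\alpha'|)\big).
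\]
So $\alpha$ and $\alpha'$ are bounded. Insert \eqref{eq:rankone} into Lemma \ref{lem:inv}. Coefficientwise,
\[
K_p=k_p(\alpha)+O(\eta h),\qquad K'_p=k_p(\alpha')\,r^{2p}|1+hz|^{2p}+O(\eta h),
\]
where
\[
k_2(\alpha)=|\alpha|^2-2,\qquad k_3(\alpha)=\tfrac83-2\re\alpha,\qquad k_4(\alpha)=(\re\alpha)^2+|\alpha|^2-8\re\alpha+7 .
\]
Comparing the coefficients of $z$ gives $k_p(\alpha')=O(\eta)$ for $p=2,3,4$. But $k_4=1/9$ wherever $k_2=k_3=0$. By compactness, $\eta$ cannot be arbitrarily small. This proves \eqref{eq:h}, and hence \eqref{eq:stab2}.\qed

\subsection{Proof of Proposition \ref{prop:emp}}

Regular Gaussian laws depend continuously on their parameters in total variation. Hence $\Delta(\hat P,P)\le2\Delta(P_J,P)+J^{-1/2}$. By invariance of the functions $F$, we may take $P_J$ to be the empirical measure of the $X_j$.

We bound the supremum over all real parameters in \eqref{eq:F}. This class is preserved when $X$ is multiplied on the left by an invertible matrix over $\K$, so we may assume $\E XX^*=I_n$. Rescaling a vector $w_\ell$ multiplies $F$ by a constant of modulus one, so we may also assume $\|w_\ell\|=1$. The parameter set is now compact and independent of $P$, and $\E Q_{w_\ell}(X)=1$.

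Fix a parameter and $r\in(0,1/2)$. By \eqref{eq:small} and Markov's inequality, the event
\[
\|X\|\le\tfrac12r^{-1/4},\qquad\|w_\ell\cdot X\|\ge r^{1/2}\quad(\ell=0,1,2)
\]
has probability at least $1-Cr^{1/2}$. On this event $|\log Q_{w_\ell}|\le C\log(1/r)$, and moving $w_\ell$ by at most $r$ changes $\log Q_{w_\ell}$ by $O(r^{1/4})$. The oscillation of $F$ over a parameter ball of radius $r$ is thus bounded by a function whose $L^2(P)$ norm is $O(r^{1/4})$. The real and imaginary parts of the class therefore have bracketing numbers $N_{[\,]}(u,L^2(P))\le Cu^{-C}$ for $u\le1$.

For a class bounded by $1$, the maximal inequality \cite[Corollary 19.35]{VdV} bounds the expected uniform deviation of $P_J$ from $P$ by
\[
CJ^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(u,L^2(P))}\,du .
\]
The integral is bounded, which completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:low}}

Let $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We start with a reduction to two hypotheses.

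\begin{lemma}\label{lem:two}
Let $X^\pm$ be regular Gaussian vectors with means $\mu^\pm$ of norm $1$ and covariances at most $\sigma^2I$. Let $S^\pm$ be the laws of their orbits under scalings and rotations. If $\Hel(S^+,S^-)\le1/(2\sqrt J)$, then $\Risk(J,\sigma)\ge\rho(\mu^+,\mu^-)/4$.
\end{lemma}

\begin{proof}
Lift $X^\pm$ to configurations by $H^\top$, and add independent $N(0,\sigma^2I_m)$ noise along $\one_k/\sqrt k$. Draw the deformations independently, with $R_j$ Haar distributed, $a_j$ uniform on $[-T,T]$, and $b_j$ uniform on a ball of radius $T'$. Let $T'\to\infty$, and then $T\to\infty$. These uniform laws are asymptotically invariant under fixed shifts. So the law of $\Y_j$ is within $o(1)$, in total variation, of the image of $S^\pm$ under a Markov kernel that does not depend on the sign. The total variation distance between the two samples is then at most $\sqrt J\,\Hel(S^+,S^-)+o(1)\le1/2+o(1)$. Le Cam's two-point inequality gives the result.
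\end{proof}

By data processing, $\Hel(S^+,S^-)$ is at most the Hellinger distance between the laws of $X^\pm$ averaged over $\mathbf{SO}(m)$. We bound the latter by moment matching, in the spirit of \cite{BNR,WY}.

\begin{lemma}\label{lem:taylor}
Let $\nu$ be the standard Gaussian law on $\R^{2\times m}$. Let $\bar P_{r,h}$ be the average over $\mathbf{SO}(m)$ of $N(r\mu(h),I+r^2S(h))$, where $\mu$ and $S$ are smooth on $[-1,1]$. Put $L_{r,h}=d\bar P_{r,h}/d\nu$ and $D(r,h)=L_{r,h}-L_{r,-h}$. Let $a,b\ge1$ be integers. Suppose that, for all small $r$:
\begin{itemize}
\item[(a)] $\bar P_{r,h}$ and $\bar P_{r,-h}$ have the same moments of degree less than $a$, for all $h$;
\item[(b)] $\partial_h^jD(r,0)=0$ for $j<b$.
\end{itemize}
Then $\Hel(\bar P_{r,h},\bar P_{r,-h})\le Cr^ah^b$ for $0\le r\le r_0$ and $0\le h\le1$. The constants $r_0>0$ and $C$ depend only on the family and on $a,b$.
\end{lemma}

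\begin{proof}
For $|r|\le r_0$, the Gaussian likelihood ratio, its reciprocal, and its derivatives in $(r,h)$ of order at most $a+b$ are bounded by $Ce^{\|x\|^2/16}$. These bounds are preserved by averaging. The derivative $\partial_r^jD(0,h)$ is a polynomial in $x$ of degree at most $j$. For $j<a$, it is orthogonal in $L^2(\nu)$ to all such polynomials by (a), so it vanishes. Taylor's formula in $r$, and then in $h$, gives $|D|\le Cr^ah^be^{\|x\|^2/16}$. Finally, $\Hel^2\le\int D^2/L_{r,h}\,d\nu$.
\end{proof}

\paragraph{Part (i).} Let $u_h=\cos h\,e_1+\sin h\,e_2$. For a unit vector $u$, we have $\rho(u_h\otimes u,u_{-h}\otimes u)=\sqrt2\,|\sin2h|$ in both settings. The Gaussian laws with these means and covariance $\sigma^2I$ are at Hellinger distance at most $h/\sigma$. Lemma \ref{lem:two}, with $h=c\min\{1,\sigma J^{-1/2}\}$, gives
\[
\Risk(J,\sigma)\ge c\min\{1,\sigma J^{-1/2}\}.
\]
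This proves (i) for $\sigma$ bounded by any constant depending on $m$.

For large $\sigma$, take $s_i<0$ and $v\neq0$ from Lemma \ref{lem:match}, and let $S=\diag(s_i)$. Consider the Gaussian vector $X$ for which
\[
u_h\cdot X\sim N(rv,I_m+r^2S),
\]
and whose components along an orthonormal basis of $u_h^\perp$ are standard Gaussian, all components being independent. Apply Lemma \ref{lem:match} to $T(x)=(1+r^2x)^p$. By \eqref{eq:cum}, $Q_{u_h}(X)$ has the same first $2m-1$ cumulants as a $\chi^2_m$ variable.

The group $\mathbf{SO}(m)$ is transitive on spheres. After averaging, $u_h\cdot X$ is therefore spherically symmetric, and it remains independent of the other components, which are still standard. So all moments of degree less than $4m$ of the averaged law are those of a standard Gaussian vector.

The components orthogonal to $e_1,e_2$ play no role. Lemma \ref{lem:taylor}, with $a=4m$ and $b=1$, bounds the Hellinger distance between the models $\pm h$ by $C(m)r^{4m}h$. Choose $r=1/(\sigma\|v\|)$ and multiply $X$ by $\sigma$. The mean becomes $u_{\pm h}\otimes v/\|v\|$, and the covariance is positive definite and at most $\sigma^2I$. Lemma \ref{lem:two}, with $h=c(m)\min\{1,\sigma^{4m}J^{-1/2}\}$, completes the proof of (i).

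\paragraph{Part (ii), large noise.} Let $Z_\ell=x_\ell+iy_\ell$ for $\ell=1,2$, where the two vectors
\[
(x_1,x_2)\sim N\big((r,rh),I_2\big),\qquad(y_1,y_2)\sim N\left(0,\begin{pmatrix}1&-r^2h\\-r^2h&1\end{pmatrix}\right)
\]
are independent. The other $n-2$ coordinates are independent, with standard normal real and imaginary parts. We check the hypotheses of Lemma \ref{lem:taylor} with $a=6$ and $b=3$.

Changing $h$ into $-h$ amounts to changing $Z_2$ into $-Z_2$. Averaging over rotations removes every monomial whose degrees in $Z$ and $\bar Z$ differ. For (a), it is thus enough to show that $Z_2\bar Z_1$, $Z_1Z_2\bar Z_1^2$ and $Z_2^2\bar Z_1\bar Z_2$ have zero expectation. We have
\[
\E Z_2\bar Z_1=0,\qquad\E Z_1^2=r^2,\qquad\E Z_1Z_2=2r^2h,\qquad\E Z_2^2=r^2h^2 .
\]
A Gaussian fourth moment is the sum, over the three pairings, of the products of uncentered second moments, minus twice the product of the four means. Hence
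\[
\E Z_1Z_2\bar Z_1^2=2r^4h-2r^4h=0,\qquad\E Z_2^2\bar Z_1\bar Z_2=2r^4h^3-2r^4h^3=0 .
\]

For (b), the function $D$ is odd in $h$, so only the first derivative has to be considered. Before averaging, the derivative of the likelihood ratio at $h=0$ is
\[
(rx_2-r^2y_1y_2)\,e^{rx_1-r^2/2}=\sum_{\ell=1}^2\big(x_\ell\partial_{y_\ell}-y_\ell\partial_{x_\ell}\big)\big(ry_2\,e^{rx_1-r^2/2}\big).
\]
This is a derivative along the rotation orbits, so its average is zero.

The Hellinger distance is therefore at most $Cr^6h^3$. Take $r=\sqrt2/\sigma$, and divide the vector by $r\sqrt{1+h^2}$. For $\sigma$ larger than a constant $\sigma_0\ge1$, Lemma \ref{lem:two} applies with $h=c\min\{1,\sigma^2J^{-1/6}\}$. The two mean shapes are at distance at least $ch$, as required.

\paragraph{Part (ii), bounded noise.} Let $\sigma\le\sigma_0$, $\tau=\sigma/2$ and $|\theta|\le\min\{\tau,1/\sigma_0\}$. Let $x,y$ and the real coordinates of $\xi\in\C^{n-2}$ be independent standard normal variables. Consider first the degenerate Gaussian vector
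\[
X=\big(1-i\theta y,\ \tau(\theta+x+iy),\ \tau\xi\big).
\]
Its mean is $(1,\tau\theta,0)$ and its covariance is at most $\sigma^2I/2$. Its orbit is described by $W=(X_2,\ldots,X_n)/(\tau X_1)$, where the subscripts now denote coordinates. Writing $W_1=a+ib$, we can invert almost everywhere:
\[
y=\frac b{1+\theta a},\qquad x=a+\theta by-\theta,\qquad\xi=(1-i\theta y)(W_2,\ldots,W_{n-1}).
\]
The absolute Jacobian of this map is $(1+\theta^2y^2)^{n-1}/|1+\theta a|$. Up to an additive constant, the density $p_\theta$ of $W$ thus satisfies
\[
\log p_\theta=-\tfrac12(1+\theta^2y^2)\|W\|^2+\theta a+\theta^2by-\tfrac12\theta^2+(n-1)\log(1+\theta^2y^2)-\log|1+\theta a| .
\]
The terms of first order in $\theta$ cancel. On the set $|\theta|\|W\|\le1/2$ we have $y=b+O(|\theta|\|W\|^2)$, and therefore
\[
|\log p_\theta-\log p_{-\theta}|\le C|\theta|^3(1+\|W\|)^5 .
\]
Since $|1-i\theta y|\ge1$, the moments of $\|W\|$ are bounded uniformly in $\theta$. The complement of the above set thus has probability $O(\theta^6)$ under both laws. Using $(\sqrt p-\sqrt q)^2\le(p+q)\log^2(p/q)$ on the set itself, we obtain
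\[
\Hel(p_\theta,p_{-\theta})\le C|\theta|^3 .
\]

To make the covariance positive definite, add to $X_1$ an independent centered isotropic Gaussian variable $\chi$ of small variance. For a fixed value of $\chi$, the same inversion holds with $y=\im\{(1+\chi)W_1\}/(1+\theta a)$. The resulting density converges almost everywhere to $p_\theta$ as $\chi\to0$. By Scheff\'e's lemma and dominated convergence, the Hellinger bound persists, with a larger constant, when the variance of $\chi$ is small enough.

Normalizing the mean to norm $1$ can only reduce the covariance. Choose $\theta=c\min\{\sigma,J^{-1/6}\}$. The mean shapes for $\pm\theta$ are at distance at least $c\sigma\theta$, and Lemma \ref{lem:two} gives
\[
\Risk(J,\sigma)\ge c\min\{\sigma^2,\sigma J^{-1/6}\}.
\]
Since $\sigma\le\sigma_0$, this is (ii).\qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:mellin}
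Let $Q,Q'$ be $m$-forms with expectations at most $M$, and let $s_0>0$. If $|\E Q^{is}-\E(Q')^{is}|\le\eps$ for all $|s|\le s_0$, then $|\kappa_p(Q)-\kappa_p(Q')|\le C(m,M,s_0,p)\,\eps$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Let $\Phi(t)=\E e^{-tQ}$ for $t\ge0$, and let
\[
\Lambda(t)=-\frac d{dt}\log\Phi(t)=\sum_{i=1}^m\Big(\frac{\lambda_i}{1+2t\lambda_i}+\frac{v_i^2}{(1+2t\lambda_i)^2}\Big)>0 .
\]
Define $\Phi'$ and $\Lambda'$ in the same way from $Q'$. We can write
\[
\Lambda-\Lambda'=N/\Pi,\qquad\Pi(t)=\prod_i(1+2t\lambda_i)^2(1+2t\lambda'_i)^2,
\]
where $N$ is a polynomial of degree less than $4m$. Up to sign, the cumulants are the successive derivatives of $\Lambda$ at $0$. It therefore suffices to show that the coefficient norm $\|N\|$ is at most $C\eps$. Assume $N\ne0$, and put
\[
D(t)=\Lambda\Phi-\Lambda'\Phi'=\E Qe^{-tQ}-\E Q'e^{-tQ'} .
\]

\emph{Upper bound.} The function $D$ has the sign of $\log(\Lambda\Phi/\Lambda'\Phi')$. The derivative of this logarithm is a rational function whose degree is bounded in terms of $m$. By Rolle's theorem, $D$ changes sign at most $q=q(m)$ times on $(0,\infty)$. There is thus a real polynomial $T$ of degree at most $q$, with $\|T\|=1$, such that $T(x)D(e^x)\ge0$ for all $x\in\R$.

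Fix a nonzero smooth function supported in $[-s_0/2,s_0/2]$, and let $V$ be the squared modulus of its Fourier transform. Then $V$ is a Schwartz function, positive almost everywhere, and
\[
T(x)V(x)=\int_{-s_0}^{s_0}\phi(s)e^{-isx}\,ds\qquad\text{with }\|\phi\|_{L^1}\le C .
\]
We have $\int_0^\infty t^{-is}Qe^{-tQ}\,dt=\Gamma(1-is)Q^{is}$ and $|\Gamma(1-is)|\le1$. Fubini's theorem gives
\begin{equation}\label{eq:band}
\int_\R|T(x)|\,V(x)\,|D(e^x)|\,e^x\,dx=\int_{-s_0}^{s_0}\phi(s)\,\Gamma(1-is)\big(\E Q^{is}-\E(Q')^{is}\big)\,ds\le C\eps .
\end{equation}

\emph{Lower bound.} Let $\Xi=\int_0^1\Phi^u(\Phi')^{1-u}\,du>0$, so that $\Phi-\Phi'=\Xi\,(\log\Phi-\log\Phi')$. With $N_1=N/\|N\|$, we get
\[
D=\|N\|\,D_1,\qquad D_1(t)=\frac d{dt}\Big(\Xi(t)\int_0^t\frac{N_1}{\Pi}\Big).
\]
Now regard $T,N_1,\lambda,\lambda',v,v'$ as independent variables, subject to $\|T\|=\|N_1\|=1$ and $\lambda_i,\lambda'_i,v_i^2,(v'_i)^2\in[0,M]$. They range over a compact set. At each point of this set, $D_1$ is real analytic on $t\geq0$ and is not identically zero, since the function in parentheses vanishes at $0$ but not everywhere. Hence
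\[
\int_0^1|T(x)|\,V(x)\,|D_1(e^x)|\,e^x\,dx
\]
is positive. It is also continuous in the variables, so it is bounded below by a positive constant. With \eqref{eq:band}, this yields $\|N\|\le C\eps$.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $W$ be a Gaussian variable in $\C=\R^2$, with $u=\E W$ and $A=\E W^2$. Each of
\begin{align*}
K_2&=|A|^2-2|u|^4,\\
K_3&=2\re\big\{\bar u^3u\,(\tfrac43u^2-A)\big\},\\
K_4&=(\re A\bar u^2)^2+|A|^2|u|^4-8|u|^4\re(A\bar u^2)+7|u|^8
\end{align*}
is a universal polynomial in the first four cumulants of $|W|^2$. Multiplying $W$ by $\tau>0$ multiplies $K_p$ by $\tau^{2p}$.
\end{lemma}

\begin{proof}
Let $v\in\R^2$ and $S$ be the real mean and covariance of $W$. Put $S_0=S-\frac12\E|W|^2\,I_2$ and
\[
d_p=\tr S_0^p+p\,v^\top S_0^{p-1}v .
\]
By \eqref{eq:cum} and the binomial formula, $d_p$ is a polynomial in $\kappa_1,\ldots,\kappa_p$. We have $S_0=T-vv^\top$, where $T$ is the traceless part of $S+vv^\top$. Moreover
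\[
T^2=a^2I_2\ \text{ with }a=|A|/2,\qquad\beta:=\|v\|^2=|u|^2,\qquad y:=v^\top Tv=\tfrac12\re(A\bar u^2).
\]
Expanding the powers of $T-vv^\top$ gives
\begin{align*}
d_2&=(2a^2-2y+\beta^2)+2(y-\beta^2)=2a^2-\beta^2,\\
d_3&=(-3a^2\beta+3\beta y-\beta^3)+3(a^2\beta-2\beta y+\beta^3)=2\beta^3-3\beta y,\\
d_4&=(2a^4-4a^2y+4a^2\beta^2+2y^2-4\beta^2y+\beta^4)+4(a^2y-2a^2\beta^2-y^2+3\beta^2y-\beta^4)\\
&=2a^4-2y^2-4a^2\beta^2+8\beta^2y-3\beta^4 .
\end{align*}
Thus $K_2=2d_2$, $K_3=\frac43d_3$ and $K_4=d_2^2-2d_4$.
\end{proof}

\begin{lemma}\label{lem:match}
For every $m\ge2$, there are $s_1,\ldots,s_m<0$ and $v_1,\ldots,v_m>0$ such that
\[
\sum_{i=1}^m\Big(T(s_i)+v_i^2\,\frac{dT}{dx}(s_i)\Big)=m\,T(0)
\]
for every polynomial $T$ of degree at most $2m-1$.
\end{lemma}

\begin{proof}
Take nodes $0<x_1<\cdots<x_m=1$, with Lagrange basis $\ell_i$. Let $E_i$ be the polynomial of degree at most $2m-1$ that equals $1$ at $x_i$, equals $0$ at the other nodes, and has zero derivative at all nodes. Hermite interpolation of $x\mapsto T(-x)$ gives
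\[
T(0)=\sum_i\Big(E_i(0)\,T(-x_i)+x_i\ell_i(0)^2\,\frac{dT}{dx}(-x_i)\Big).
\]
It is therefore enough to find nodes such that $E_i(0)=1/m$ for all $i$. We can then take $s_i=-x_i$ and $v_i^2=mx_i\ell_i(0)^2$.

For $1\le j<m$, let $p_j$ be the derivative of $E_1+\cdots+E_j$. It vanishes at the $m$ nodes and, by Rolle's theorem, in each of the $m-2$ gaps other than $(x_j,x_{j+1})$. It is nonzero and has degree at most $2m-2$, so these are all its zeros and they are simple. On $(x_j,x_{j+1})$ it is negative, with integral $-1$. It has $2j-1$ zeros in $[x_1,x_j]$, so it is positive on $(0,x_1)$. Consequently
\[
F_j:=1-\sum_{i\le j}E_i(0)=\frac{\int_0^{x_1}|p_j|}{\int_{x_j}^{x_{j+1}}|p_j|}.
\]
Since $\sum_iE_i=1$, we need to solve $F_j=1-j/m$ for $1\le j<m$.

Use the ratios $q_j=x_j/x_{j+1}$ as coordinates. If $q_j\le1/2$, the denominator is at least $c(m)\,x_{j+1}\sup_{[0,x_{j+1}]}|p_j|$, by equivalence of norms on polynomials. So $F_j\le C(m)q_j$, whatever the other ratios are. Fix $q_-\le1/2$ with $C(m)q_-<1/m$.

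If all ratios are at least $q_-$, then $x_1\ge q_-^{m-1}$. The numerator is then at least $c'(m)\sup_{[0,1]}|p_j|$, while the denominator is at most $(1-q_j)\sup_{[0,1]}|p_j|$. We can thus fix $q_+\in(q_-,1)$ such that $F_j>1$ whenever $q_j=q_+$ and all ratios are at least $q_-$.

On the cube $[q_-,q_+]^{m-1}$, the continuous function $F_j-(1-j/m)$ is negative on the face $q_j=q_-$ and positive on the face $q_j=q_+$. By the Poincar\'e--Miranda theorem, these $m-1$ functions have a common zero.
\end{proof}

For $m=2$, an explicit solution is $-s_1=v_2^2=(3-\sqrt3)/6$ and $-s_2=v_1^2=(3+\sqrt3)/6$.

\end{document}
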